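\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ccom}{\mathcal{C}^{\mathrm{com}}}
\newcommand{\Cind}{\mathcal{C}^{\mathrm{ind}}}
\newcommand{\Cno}{\mathcal{C}_0}
\newcommand{\Ccoop}{C_{\mathrm{coop}}}

\begin{document}
\title{What Is Worth Describing on a Multiple-Access Channel with
Strictly-Causal State Information?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encoders that learn the state of a memoryless multiple-access channel
strictly causally can spend rate on describing it to the receiver. We ask
which part of the state is worth describing, for finite alphabets and without
cost constraints. For a state known to both encoders we derive an outer bound
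in terms of a strong data-processing coefficient. It shows that, for almost
every state-averaged channel with at least three outputs, all sufficiently
weak states leave the sum capacity exactly unchanged. On a nonempty open set
of channels the whole capacity region is unchanged.

For two independent states, each known to one encoder, we determine all the
rate pairs of maximal sum, provided that distinct input pairs induce distinct
output laws. They are attained by describing a G\'acs--K\"orner common part
and nothing else. When the common part of the states and the output splits
between the encoders, we determine the weighted sum capacity on an interval
of weights that cannot, in general, be enlarged. For almost every
state-averaged channel, sufficiently weak independent states leave the whole
capacity region unchanged.
\end{abstract}

\section{Introduction}

Past values of an independent and identically distributed (IID) state are of
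no use to a lone transmitter. Lapidoth and Steinberg discovered that such
strictly-causal side information (SI) can nevertheless enlarge the capacity
region of a multiple-access channel (MAC), because the transmitters can
describe the past states to the receiver. This happens in the single-state
scenario, where both transmitters observe the same state \cite{LScom}, and in
the double-state scenario, where they observe independent states
\cite{LSdbl}.

In \cite{LSnote} they showed that it matters what is described. The state in
their example is a pair of bits $(E_0,E_1)$, and the output is
$(X_1\oplus E_{X_2},X_2)$. By describing $E_{X_2}$ and ignoring the other
bit, Transmitter~2 raises the rate of Transmitter~1 by exactly the rate that
it gives up. This note asks what singles out $E_{X_2}$. What plays its role
on a general channel, and when is it optimal to describe nothing else?

An answer requires a converse that charges for descriptions. To our
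knowledge, the existing outer bounds for the two scenarios rest on letting
the transmitters cooperate, on revealing the state to the receiver, and on
the fact that independent states do not increase the sum capacity
\cite{LScom}, \cite{LSdbl}. They are tight in the above example, and for
certain channels whose entire state can be computed from the inputs and the
output \cite{LScom}, \cite{LSdbl}, \cite[Thm.~4]{LSY}. But they give the
state to the receiver for free.

We measure by a coefficient $\eta\in[0,1]$ how strongly the output depends on
what remains of the state once a computable part is removed. Roughly, a bit
spent on this remainder raises the decoding bounds by at most $\eta$ bits and
lowers the sum-rate bound by at least $1-\eta$ bits.

In the single-state scenario this gives an outer bound
(Theorem~\ref{thm:outer}) and a threshold effect. For almost every
state-averaged channel with at least three outputs, states below a positive
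strength do not increase the sum capacity at all
(Theorem~\ref{thm:threshold}). Moreover, the enlargement of the region, which
is described as typical in \cite{LScom}, \cite{LSnote}, is absent on a
nonempty open set of channels (Example~\ref{ex:open}).

In the double-state scenario, if the computable part splits between the
encoders, we find the weighted sum capacity for all weight ratios between
$\eta$ and $1/\eta$ (Theorem~\ref{thm:cone}). Without any splitting
assumption, we find all the rate pairs of maximal sum whenever distinct input
pairs induce distinct output laws (Theorem~\ref{thm:face}). The general form
of $E_{X_2}$ turns out to be a common part in the sense of G\'acs and
K\"orner \cite{GK}.

The closest converses that we know concern other models. A sum-rate penalty
for describing what the inputs and the output do not reveal appears in the
bound of Zaidi and Shamai for degraded message sets \cite{ZS}, and in the
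relay bound of El~Gamal, Gohari, and Nair \cite{EGN}. Lemma~\ref{lem:main}
pairs future outputs with past observations as in \cite{EGN}. For relay
channels, Kim \cite{Kim} showed that a computable observation can be
forwarded without loss, and Aleksic \emph{et al.} \cite{ARY} found the loss
for a noisy observation of modulo-additive noise.

We now define the two scenarios. All alphabets are finite, the input and
output alphabets have at least two letters, state probability mass functions
(PMFs) are positive, and there are no cost constraints. Logarithms are
binary, and $h$ is the binary entropy function.

\subsection{The Single-State Scenario}

Write $X=(X_1,X_2)$. The channel is memoryless with law $P(y|w,x)$, and the
states $W^n$ are IID $P_W$. The messages $M=(M_1,M_2)$ are uniform, and
$M_1,M_2,W^n$ are independent. The input $X_{j,i}$ is a function of
$(M_j,W^{i-1})$, and the receiver sees only $Y^n$. The capacity region
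$\Ccom$ is the closure of the set of rate pairs for which the average
probability of error can be driven to zero.

The \emph{averaged channel} is $\bar P(y|x)=\sum_w P_W(w)P(y|w,x)$. Its
capacity region $\Cno$ is the capacity region without SI. The letter
$p=p_1p_2$ always denotes a product input PMF, with mutual informations $I_p$
and output law $P_Y^p$. We set
\[
C_\Sigma=\max_p I_p(X;Y),\qquad \Ccoop=\max_{P_X}I(X;Y),
\]
and denote by $\mathcal P^*$ the set of $p$ attaining $C_\Sigma$. ``Almost
every $\bar P$'' refers to Lebesgue measure on the stochastic matrices of a
given size.

\subsection{The Double-State Scenario}

Here $W=(S_1,S_2)$ with $S_1$ and $S_2$ independent, and $X_{j,i}$ is a
function of $(M_j,S_j^{i-1})$. The capacity region is $\Cind$. Every code for
this scenario is also a code for the single-state scenario.

\subsection{Recoverable Parts of the State}

For a pair $(A,B)$, let $s^*(A;B)$ be the least $s\ge0$ such that
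$I(T;B)\le s\,I(T;A)$ for all Markov chains $T-A-B$. We use two known facts
\cite{AG}, \cite{AGKN}. First, $s^*(A;B)<1$ if, and only if, the bipartite
graph formed by the support of $P_{AB}$ is connected. Second,
$s^*=(1-2q)^2$ for a uniform bit and its image under a binary symmetric
channel of crossover probability $q$.

\begin{definition}
A function $K=k(X,W)$ is \emph{recoverable} if, for every input pair $x$, it
is with probability one a function of $Y$. Its \emph{residual coefficient} is
\[
\eta(K)=\max_{x,\kappa}\;s^*(W;Y\mid X=x,K=\kappa),
\]
where $\kappa$ ranges over the values of $k(x,\cdot)$. The \emph{strength}
$\eta_0$ of the state is the residual coefficient of a constant $K$.
\end{definition}

Thus $\eta(K)<1$ exactly when, for every $x$, $K$ is the G\'acs--K\"orner
common part of $W$ and $Y$. In the example of \cite{LSnote},
$\eta(E_{X_2})=0$. Also,
\begin{equation}\label{eq:weak}
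P(y|w,x)\ge(1-\epsilon)\bar P(y|x)\ \text{ for all }w,x,y
\quad\Longrightarrow\quad \eta_0\le\epsilon,
\end{equation}
because $Y$ can then be simulated from an erasure channel that passes $W$
with probability $\epsilon$. In particular, $\eta_0<1$ whenever $P$ is
positive.

\section{The Single-State Scenario}

We shall use the following inner bound.

\begin{theorem}[{\cite{LScom}; see \cite[Thm.~1]{LSnote}}]\label{thm:LS}
For every law $P_UP_{X_1|U}P_{X_2|U}P_WP_{V|W}P_{Y|W,X}$, the region $\Ccom$
contains the rate pairs satisfying
\begin{align*}
R_1&\le I(X_1;Y|X_2,U,V), & R_1+R_2&\le I(X;Y|U,V),\\
R_2&\le I(X_2;Y|X_1,U,V), & R_1+R_2&\le I(X,V;Y)-I(V;W).
\end{align*}
\end{theorem}

In our outer bound a single number $\delta$ takes the place of the
description $V$.

\begin{theorem}\label{thm:outer}
Let $K$ be a recoverable function of $W$ alone, possibly constant, and let
$\eta=\eta(K)$. If $(R_1,R_2)\in\Ccom$, then for some $\delta\ge0$ and some
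law $P_UP_{X_1|U}P_{X_2|U}P_WP_{Y|W,X}$,
\begin{subequations}\label{eq:outer}
\begin{align}
R_1&\le I(X_1;Y|X_2,U,K)+\eta\delta,\label{eq:o1}\\
R_2&\le I(X_2;Y|X_1,U,K)+\eta\delta,\label{eq:o2}\\
R_1+R_2&\le I(X;Y|U,K)+\eta\delta,\label{eq:o3}\\
R_1+R_2&\le I(X;Y)-(1-\eta)\delta.\label{eq:o4}
\end{align}
\end{subequations}
Every rate pair that satisfies \eqref{eq:outer} with $\delta=0$ is in
$\Ccom$.
\end{theorem}

The proof rests on a lemma that serves both scenarios.

\begin{lemma}\label{lem:main}
Fix a single-state code and a recoverable $K=k(X,W)$. Let $K_i=k(X_i,W_i)$,
$T_i=Y_{i+1}^n$, and
\[
\alpha=\sum_{i=1}^n I(T_i;W_i|M,W^{i-1},K_i).
\]
Then
\begin{equation}\label{eq:lower}
H(Y^n|M)\ge\sum_i H(Y_i|X_i)+\bigl(1-\eta(K)\bigr)\alpha .
\end{equation}
Moreover, for any $G$ and $Z^n$, and any functions $L_i$ of $(G,Z^i)$,
\begin{equation}\label{eq:upper}
H(Y^n|G)\le\sum_i\bigl[H(Y_i,L_i|G,Z^{i-1})+I(T_i;Z_i|G,Z^{i-1},L_i)\bigr].
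\end{equation}
\end{lemma}

\begin{IEEEproof}
The Csisz\'ar sum identity \cite[Sec.~2.3]{EK} states that
$\sum_iI(Z^{i-1};Y_i|G,T_i)=\sum_iI(T_i;Z_i|G,Z^{i-1})$. Since
$H(Y^n|G)=\sum_iH(Y_i|G,T_i)$, it gives
\begin{equation}\label{eq:id}
H(Y^n|G)=\sum_i\bigl[H(Y_i|G,Z^{i-1},T_i)+I(T_i;Z_i|G,Z^{i-1})\bigr].
\end{equation}
With $F=(G,Z^{i-1})$ we have
\begin{align*}
H(Y_i|F,T_i)&\le H(L_i|F,T_i)+H(Y_i|F,L_i),\\
I(T_i;Z_i|F)&=I(T_i;L_i|F)+I(T_i;Z_i|F,L_i).
\end{align*}
Adding these proves \eqref{eq:upper}.

Now take $G=M$ and $Z=W$, so that $F=(M,W^{i-1})$. Given $F$, the input $X_i$
is fixed and $(W_i,Y_i)$ has law $P_W(w)P(y|w,X_i)$. Hence the $i$th term of
\eqref{eq:id} is
\[
H(Y_i|X_i)+I(T_i;W_i|F)-I(T_i;Y_i|F)
=H(Y_i|X_i)+I(T_i;W_i|F,K_i)-I(T_i;Y_i|F,K_i).
\]
The equality holds because, given $F$, $K_i$ is a function of $W_i$ and also
of $Y_i$, so $I(T_i;K_i|F)$ cancels. No input depends on an output, so
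$T_i-W_i-Y_i$ is a Markov chain given $(F,K_i)$. Therefore
$I(T_i;Y_i|F,K_i)\le\eta(K)\,I(T_i;W_i|F,K_i)$, and \eqref{eq:lower} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
Let $G$ be $M_2$, $M_1$, or null. Since $M$ is independent of $W^n$,
\[
I(T_i;W_i|G,W^{i-1},K_i)\le I(T_i,M;W_i|G,W^{i-1},K_i)
=I(T_i;W_i|M,W^{i-1},K_i).
\]
Apply \eqref{eq:upper} with $Z=W$ and $L=K$, and subtract \eqref{eq:lower}.
Because $H(Y_i|X_i)=H(Y_i,K_i|X_i)$, we obtain
\begin{equation}\label{eq:G}
I(M;Y^n|G)\le\sum_i\bigl[H(Y_i,K_i|G,W^{i-1})-H(Y_i,K_i|X_i)\bigr]
+\eta\alpha .
\end{equation}
From $H(Y^n)\le\sum_iH(Y_i)$ and \eqref{eq:lower} we also obtain
\begin{equation}\label{eq:sum}
I(M;Y^n)\le\sum_iI(X_i;Y_i)-(1-\eta)\alpha .
\end{equation}
Let $Q$ be a uniform time index, $U=(Q,W^{Q-1})$, and $\delta=\alpha/n$. The
two inputs at time $Q$ are independent given $U$, and $W_Q$ is independent of
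$(U,X_Q)$. In the first entropy in \eqref{eq:G}, replacing $M_j$ by $X_{j,i}$
can only increase it. Fano's inequality now gives
\eqref{eq:o1}--\eqref{eq:o3} up to vanishing terms. Likewise, \eqref{eq:sum}
and the concavity of mutual information give \eqref{eq:o4}. We can pass to
the limit because $\delta\le\log|\mathcal W|$ and because Carath\'eodory's
theorem bounds the alphabet of $U$.

For the last claim take $V=K$ in Theorem~\ref{thm:LS}, and note that
$I(X,K;Y)=I(X;Y)+H(K)$.
\end{IEEEproof}

\begin{remark}\label{rem:private}
The proofs of \eqref{eq:o1} and \eqref{eq:o4} are also valid when $K$ is a
recoverable function of $(X_2,W)$.
\end{remark}

For $0\le\nu\le1$ define
\[
\Phi_\nu(p)=(1-\nu)I_p(X_1;Y|X_2)+\nu I_p(X;Y).
\]
Its maximum over $p$ is the maximum of $R_1+\nu R_2$ over $\Cno$. Take $K$
constant, and add \eqref{eq:o1}, \eqref{eq:o3}, \eqref{eq:o4} with the
weights $1-\nu$, $\nu-\eta_0$, $\eta_0$. The terms in $\delta$ cancel, and
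$I(X;Y)=I(X;Y|U)+I(U;Y)$. Thus
\begin{equation}\label{eq:weighted}
R_1+\nu R_2\le \mathsf E\bigl[\Phi_\nu(p_U)\bigr]+\eta_0I(U;Y),
\qquad \eta_0\le\nu\le1,
\end{equation}
where $p_U$ is the input law given $U$. Theorem~\ref{thm:outer} and the case
$\nu=1$ of \eqref{eq:weighted} give the following.

\begin{corollary}
Let $K$ be as in Theorem~\ref{thm:outer}. If $\eta(K)<1$, then a rate pair of
sum $\Ccoop$ is in $\Ccom$ if, and only if, it satisfies \eqref{eq:outer}
with $\delta=0$ for some law of the stated form. If $\eta(K)=0$, this is true
of every rate pair. On every channel, the sum capacity with SI is at most
$C_\Sigma+\eta_0(\Ccoop-C_\Sigma)$.
\end{corollary}

The last bound allows a gain proportional to $\eta_0$. We next show that the
gain from a weak state is usually zero. Let $\theta(\bar P)$ be the largest
$\theta\in[0,1]$ such that
\[
I(X;Y|U)+\theta I(U;Y)\le C_\Sigma
\quad\text{for all }P_UP_{X_1|U}P_{X_2|U}.
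\]

\begin{theorem}\label{thm:threshold}
In the single-state scenario:
\begin{enumerate}
\item[(a)] If $\eta_0\le\theta(\bar P)$, then the sum capacity is $C_\Sigma$.
\item[(b)] If $|\mathcal Y|\ge3$, then $\theta(\bar P)>0$ for almost every
$\bar P$.
\item[(c)] If $\theta(\bar P)=0$, and $I_p(X;W|Y)>0$ for every
$p\in\mathcal P^*$, then the sum capacity exceeds $C_\Sigma$, however small
$\eta_0$ is.
\end{enumerate}
\end{theorem}

The exceptional case $\theta(\bar P)=0$ occurs, for instance, if two members
of $\mathcal P^*$ induce different output laws.

\begin{IEEEproof}
Part (a) is \eqref{eq:weighted} with $\nu=1$.

For (b), note that $I_p(X;Y)$ is convex in the channel, and hence so is
$C_\Sigma$. By Alexandrov's theorem \cite[Sec.~6.4]{EG}, a convex function
has a second-order expansion almost everywhere. Thus, for almost every
positive $\bar P$, there are a matrix $\Gamma^*$ with zero row sums and a
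constant $c_1$ such that
\begin{equation}\label{eq:alex}
C_\Sigma(\bar P+\Delta)\le C_\Sigma(\bar P)
+\langle\Gamma^*,\Delta\rangle+c_1\|\Delta\|^2
\end{equation}
for all small $\Delta$ with zero row sums. For almost every $\bar P$ it is
also true that the ratio of any two rows takes at least three values. Fix a
$\bar P$ with both properties. The constants below are positive and depend
only on $\bar P$.

Let $\ell_x$ and $q(p)$ be the vectors $\log\bar P(\cdot|x)$ and $\log
P_Y^p$, each shifted to have zero sum. They are bounded uniformly in $p$. The
gradient $\Gamma(p)$ of $I_p(X;Y)$ with respect to the channel has rows
\[
\Gamma_x(p)=p(x)\bigl(\ell_x-q(p)\bigr).
\]
By convexity, $I_p(X;Y)+\langle\Gamma(p),\Delta\rangle$ is at most the left
side of \eqref{eq:alex}. Choosing $\Delta$ to be a small fixed multiple of
$\Gamma(p)-\Gamma^*$ gives
\begin{equation}\label{eq:growth}
C_\Sigma-I_p(X;Y)\ge c_2\|\Gamma(p)-\Gamma^*\|^2\quad\text{for all }p.
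\end{equation}
Fix $p^*\in\mathcal P^*$ and let $q^*=q(p^*)$. By \eqref{eq:growth},
$\Gamma(p^*)=\Gamma^*$.

We claim that $\Gamma^*$ has rank at least two. Otherwise there are a vector
$v$ and scalars $t_x$ with $\ell_x-q^*=t_xv$ on the support of $p^*$. This
support has at least two points, because $C_\Sigma>0$. The assumption on the
ratios then shows that some $t_x$ is nonzero and that $v$ takes at least
three values. Now $\bar P(y|x)/P_Y^{p^*}(y)=r_x2^{t_xv(y)}$ for some $r_x>0$,
and the $p^*$-average of this ratio is one. So the strictly convex function
$z\mapsto\sum_xp^*(x)r_x2^{t_xz}$ equals one at three points, which is
impossible.

Let $\Gamma^*_x$ and $\Gamma^*_{x'}$ be linearly independent rows, and let
$\Pi_x$ and $\Pi_{x'}$ be the projections onto their orthogonal complements.
Then
\[
\Pi_x\bigl(\Gamma_x(p)-\Gamma_x^*\bigr)=p(x)\,\Pi_x\bigl(q^*-q(p)\bigr),
\]
and likewise for $x'$. When $\Gamma(p)$ is near $\Gamma^*$, both $p(x)$ and
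$p(x')$ are bounded away from zero. Since
$z\mapsto\|\Pi_xz\|+\|\Pi_{x'}z\|$ is a norm, we then have
$\|q(p)-q^*\|\le c_3\|\Gamma(p)-\Gamma^*\|$. After enlarging $c_3$ this holds
for all $p$, because $q(p)$ is bounded.

Relative entropy is the Bregman divergence of $q\mapsto\log\sum_y2^{q(y)}$,
whose Hessian is bounded. Together with \eqref{eq:growth}, this gives
\[
D\bigl(P_Y^p\|P_Y^{p^*}\bigr)\le c_4\|q(p)-q^*\|^2
\le c_5\bigl(C_\Sigma-I_p(X;Y)\bigr).
\]
Since $I(U;Y)\le\mathsf E\,D(P_Y^{p_U}\|P_Y^{p^*})$, we conclude that
$\theta(\bar P)\ge\min\{1,1/c_5\}$.

We turn to (c). By the hypothesis and compactness,
\[
c=\min_p\bigl[I_p(X;W|Y)+C_\Sigma-I_p(X;Y)\bigr]>0 .
\]
For every $\epsilon>0$ there is a law $P_UP_{X_1|U}P_{X_2|U}$ for which
$d=C_\Sigma-I(X;Y|U)$ and $u=I(U;Y)$ satisfy $0\le d<\epsilon u$. In
Theorem~\ref{thm:LS}, let $V$ equal $W$ with probability
$t=u/(2\log(|\mathcal W||\mathcal Y|))$ and be an erasure otherwise. Then
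\begin{align*}
I(X;Y|U,V)&=I(X;Y|U)+tI(X;W|Y,U)\ge C_\Sigma-d+t(c-d),\\
I(X,V;Y)-I(V;W)&\ge I(X;Y)-tH(W)\ge C_\Sigma-d+u/2 .
\end{align*}
For small $\epsilon$ both exceed $C_\Sigma$. The two individual bounds of
Theorem~\ref{thm:LS} add up to at least $I(X;Y|U,V)$, because the inputs are
independent given $(U,V)$. So a sum rate above $C_\Sigma$ is achievable.
\end{IEEEproof}

To treat the whole region we must also handle weights near the axes. Call
$\bar P$ \emph{regular} if it is positive, if a unique letter $x_2^*$
maximizes the capacity of $\bar P(\cdot|\cdot,x_2)$, and if a unique letter
$x_1^*$ maximizes that of $\bar P(\cdot|x_1,\cdot)$. Let $g$ be the smaller
of the two gaps between the best and the second-best capacity, and let
\[
D_{\max}=\max_{x,x'}D\bigl(\bar P(\cdot|x)\|\bar P(\cdot|x')\bigr),
\qquad \nu_0=g/D_{\max}\in(0,1].
\]

\begin{lemma}\label{lem:corner}
Almost every $\bar P$ is regular. If $\bar P$ is regular, then a rate pair is
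in $\Cno$ provided that, for all $\nu\in[\nu_0,1]$, neither $R_1+\nu R_2$ nor
$\nu R_1+R_2$ exceeds its maximum over $\Cno$.
\end{lemma}

\begin{IEEEproof}
The capacities being compared are convex functions of disjoint sets of rows.
Their level sets are null: a positive level set lies in the boundary of a
convex set, and capacity zero requires equal rows. The first claim follows by
Fubini's theorem.

Let $C_1$ be the capacity of $\bar P(\cdot|\cdot,x_2^*)$, and let
$\epsilon=1-p_2(x_2^*)$. Then $I_p(X_1;Y|X_2)\le C_1-g\epsilon$, and
\[
I_p(X_2;Y|X_1)\le
\mathsf E\,D\bigl(\bar P(\cdot|X_1,X_2)\|\bar P(\cdot|X_1,x_2^*)\bigr)
\le\epsilon D_{\max}.
\]
So the maximum of $R_1+\nu_0R_2$ over $\Cno$ is $C_1$. The given pair thus
satisfies $R_1+\nu R_2\le C_1$ for all $\nu\le\nu_0$, and $(C_1,0)\in\Cno$.
By symmetry, the pair obeys all the supporting inequalities of $\Cno$ with
nonnegative weights, and hence lies in $\Cno$.
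\end{IEEEproof}

\begin{example}\label{ex:open}
Let $\bar P_t$ have binary inputs and output $(X_1\oplus N_1,X_2\oplus N_2)$.
Given the inputs, $N_1$ and $N_2$ are independent and Bernoulli with
parameters $1/4+tX_2$ and $1/4+tX_1$. For every sufficiently small $t>0$ and
every $P_W$,
\[
\Ccom=\Cno
\]
for all laws $P(y|w,x)$ in an open neighborhood of the state-independent law
$\bar P_t(y|x)$.
\end{example}

\begin{IEEEproof}
Given $X_2=x_2$, the two output bits are conditionally independent given
$X_1$, and the second carries $O(t^2)$ bits about $X_1$. The capacity of
$\bar P_t(\cdot|\cdot,x_2)$ is therefore $1-h(1/4+tx_2)+O(t^2)$. By symmetry
$\bar P_t$ is regular, with $\nu_0\ge2ct$ for some constant $c>0$.

Identify $p$ with $(p_1(1),p_2(1))\in[0,1]^2$. At $t=0$ we have
$\Phi_\nu(p)=\phi(p_1(1))+\nu\phi(p_2(1))$, where
$\phi(z)=h(1/4+z/2)-h(1/4)$ and $\phi''\le-1/\ln2$. The mutual informations
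are smooth in $(t,p)$, and $I_p(X_1;Y|X_2)$ is linear in $p_2$. Hence, for
small $t$ and uniformly in $\nu$ and $p$,
\[
\partial_1^2\Phi_\nu\le-1,\qquad\partial_2^2\Phi_\nu\le-\nu,\qquad
\partial_1\partial_2\Phi_\nu=O(t).
\]
The Hessian has determinant at least $\nu-O(t^2)$, so it is negative definite
for $ct\le\nu\le1$.

Fix such a $t$. By compactness there are $m,c'>0$ and a neighborhood of
$\bar P_t$ on which the channel is regular, $\nu_0\ge ct$, and, for all
$\nu\in[ct,1]$ and all $p$,
\[
\Phi_\nu(p)\le\Phi_\nu(p^\nu)-m\|p-p^\nu\|^2,\qquad
D\bigl(P_Y^p\|P_Y^{p^\nu}\bigr)\le c'\|p-p^\nu\|^2 .
\]
Here $p^\nu$ maximizes $\Phi_\nu$. If $P$ is close enough to $\bar P_t$, then
$\bar P$ is in this neighborhood and, by \eqref{eq:weak},
$\eta_0\le\min\{ct,m/c'\}$. Since
$I(U;Y)\le\mathsf E\,D(P_Y^{p_U}\|P_Y^{p^\nu})$, the right side of
\eqref{eq:weighted} is then at most $\Phi_\nu(p^\nu)$ for all
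$\nu\in[\nu_0,1]$. The same argument applies with the users exchanged, and
Lemma~\ref{lem:corner} concludes the proof.
\end{IEEEproof}

\section{The Double-State Scenario}

Here we use the inner bound of Li, Simeone, and Yener.

\begin{theorem}[{\cite[Thm.~2]{LSY}; see \cite[Sec.~III]{LSnote}}]
\label{thm:LSY}
For every product input PMF and all test channels $P_{V_1|X_1,S_1}$ and
$P_{V_2|X_2,S_2}$, the region $\Cind$ contains the rate pairs satisfying
\begin{align*}
R_1&\le I(X_1,V_1;Y|X_2,V_2)-I(V_1;S_1|X_1),\\
R_2&\le I(X_2,V_2;Y|X_1,V_1)-I(V_2;S_2|X_2),\\
R_1+R_2&\le I(X,V_1,V_2;Y)-I(V_1;S_1|X_1)-I(V_2;S_2|X_2).
\end{align*}
\end{theorem}

Suppose that each $K_j$ is a function of $(X_j,S_j)$ and, with probability
one, also of $(X,Y)$. With $V_j=K_j$, the cost $H(K_j|X_j)$ cancels in each
inequality where it appears. We may add a time-sharing variable $Q$ by
applying the theorem to blocks of channel uses. Thus, for laws
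$P_QP_{X_1|Q}P_{X_2|Q}$, the rate pairs satisfying
\begin{equation}\label{eq:pent}
R_1\le I(X_1;Y|X_2,K_2,Q),\quad R_2\le I(X_2;Y|X_1,K_1,Q),\quad
R_1+R_2\le I(X;Y|Q)
\end{equation}
are in $\Cind$. They include the pair
\begin{equation}\label{eq:pt}
\bigl(r,\;I(X;Y|Q)-r\bigr),\qquad r=\min\{I(X_1;Y|X_2,K_2,Q),\,I(X;Y|Q)\},
\end{equation}
because $r\ge I(X_1;Y|X_2,Q)$ and $I(X_2;Y|Q)\le I(X_2;Y|X_1,K_1,Q)$.

We first give a range of weights over which no further description pays.

\begin{theorem}\label{thm:cone}
Let $K=(K_1,K_2)$ be recoverable, where $K_j$ is a function of $(X_j,S_j)$.
Let $\mathcal R(K)$ be the union of the regions \eqref{eq:pent}. If
$\eta(K)\le\nu\le1$, then each of $R_1+\nu R_2$ and $\nu R_1+R_2$ has the
same maximum over $\Cind$ as over $\mathcal R(K)$.
\end{theorem}

\begin{IEEEproof}
Only the converse remains. Write $\eta=\eta(K)$, and apply \eqref{eq:upper}
with $G=M_2$, $Z=S_2$, and $L=K_2$. The triple $(M_1,S_1^{i-1},K_{1,i})$ is
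independent of $(M_2,S_2^n)$, so
\[
I(T_i;S_{2,i}|M_2,S_2^{i-1},K_{2,i})\le I(T_i;S_{2,i}|M,W^{i-1},K_i)
\le I(T_i;W_i|M,W^{i-1},K_i).
\]
Hence $H(Y^n|M_2)\le\sum_iH(Y_i,K_{2,i}|X_{2,i})+\alpha$. Subtract
\eqref{eq:lower}, using $H(Y_i|X_i)=H(Y_i,K_{2,i}|X_i)$ and the independence
of $X_{1,i}$ and $(X_{2,i},K_{2,i})$. This gives
\[
I(M_1;Y^n|M_2)\le\sum_iI(X_{1,i};Y_i|X_{2,i},K_{2,i})+\eta\alpha .
\]
Inequality \eqref{eq:sum} holds here too, since it follows from
\eqref{eq:lower} alone. Add the two with the weights $1-\nu$ and $\nu$. The
coefficient of $\alpha$ is $\eta-\nu\le0$. With a uniform time index $Q$,
given which the inputs are independent, Fano's inequality yields
\[
R_1+\nu R_2\le(1-\nu)I(X_1;Y|X_2,K_2,Q)+\nu I(X;Y|Q)+o(1).
\]
Also, $R_1+\nu R_2\le R_1+R_2\le I(X;Y|Q)+o(1)$. Up to the vanishing terms,
the smaller of the two bounds is the value of $R_1+\nu R_2$ at the pair
\eqref{eq:pt}. The other weighted sum is treated symmetrically.
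\end{IEEEproof}

\begin{corollary}
If $\eta(K)=0$ in Theorem~\ref{thm:cone}, then $\Cind=\mathcal R(K)$. If
$\bar P$ is regular and $\eta_0\le\nu_0$, then $\Cind=\Cno$.
\end{corollary}

\begin{IEEEproof}
In the first case the theorem covers all nonnegative weights, and
$\mathcal R(K)$ is compact and convex. In the second, take $K$ constant, so
that $\mathcal R(K)=\Cno$, and apply Lemma~\ref{lem:corner}.
\end{IEEEproof}

The first case includes the example of \cite{LSnote} and the class of
\cite[Thm.~4]{LSY} without costs. The second applies, for almost every
$\bar P$, to all sufficiently weak states. To show that the range of weights
in Theorem~\ref{thm:cone} cannot be enlarged, we attach to the example of
\cite{LSnote} a component of the kind studied in \cite{ARY}.

\begin{example}\label{ex:sharp}
Let $S_1$ be null, and let $S_2=(E_0,E_1,E')$ consist of independent bits of
entropies $1/2$, $1/2$, and $1$. Let $X_1=(A,A')$ be two bits, let $X_2$ be
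one bit, and let
\[
Y=(A\oplus E_{X_2},\;A'\oplus E'\oplus N,\;X_2),
\]
where $N$ is Bernoulli($q$) channel noise and $0<q<1/2$. With $K=E_{X_2}$ we
have $\eta(K)=(1-2q)^2$. For $0\le\nu\le1$, the pair $(1,1/2)$ maximizes
$R_1+\nu R_2$ over $\Cind$ if, and only if, $\nu\ge(1-2q)^2$. The same holds
over $\Ccom$.
\end{example}

\begin{IEEEproof}
Given $(X,K)$, the output is equivalent to $E'\oplus N$, which gives the
value of $\eta(K)$. Under every input law, $I(X_1;Y|X_2,K)\le1$ and
$I(X;Y)\le3/2$, with equality for uniform inputs. Theorem~\ref{thm:cone} thus
proves optimality for $\nu\ge\eta(K)$. For $\Ccom$, use
Remark~\ref{rem:private} and add \eqref{eq:o1} and \eqref{eq:o4} with the
weights $1-\nu$ and $\nu$.

For the other direction, take uniform inputs, a null $V_1$, and
$V_2=(K,E'\oplus N')$, where $N'$ is an independent
Bernoulli($1/2-\epsilon$) bit. Let $a=1-h(1/2-\epsilon)$ and
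$b=1-h(1/2-(1-2q)\epsilon)$. The three bounds of Theorem~\ref{thm:LSY} are
$1+b$, $1+b-a$, and $3/2+b-a$. So $(1+b,1/2-a)$ is achievable for small
$\epsilon$. Since $b/a\to(1-2q)^2$ as $\epsilon\to0$, it beats $(1,1/2)$ for
small $\epsilon$ whenever $\nu<(1-2q)^2$.
\end{IEEEproof}

Theorem~\ref{thm:cone} gives nothing beyond the sum capacity when
$\eta(K)=1$. This happens, for example, when the part of $S_2$ that the
output reveals depends on $X_1$, which Transmitter~2 does not know. We now
determine the rate pairs of maximal sum without assuming that $\eta(K)<1$.

Let $P(y|s_2,x)$ be the channel law averaged over $S_1$. Given a nonempty set
$\mathcal A\subseteq\mathcal X_1$ and a letter $x_2$, join two states
$s,s'\in\mathcal S_2$ by an edge if
\[
P(y|s,x_1,x_2)\,P(y|s',x_1,x_2)>0\quad\text{for some $x_1\in\mathcal A$ and
some $y$.}
\]
Let $K_2^{\mathcal A}$ be the connected component of $S_2$ in the graph that
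corresponds to $X_2$. When $X_1\in\mathcal A$, it is a function of $(X,Y)$.
If $\mathcal A$ is the support of $p_1$, then $(X_2,K_2^{\mathcal A})$ is the
G\'acs--K\"orner common part of $(X_2,S_2)$ and $(X,Y)$. Define
\[
\rho_1=\sup_{p\in\mathcal P^*}
I_p\bigl(X_1;Y\big|X_2,K_2^{\operatorname{supp}p_1}\bigr),
\]
and define $\rho_2$ with the users exchanged.

\begin{theorem}\label{thm:face}
Assume that the output laws $\bar P(\cdot|x)$ of distinct input pairs $x$ are
distinct. The rate pairs of maximal sum in $\Cind$ are exactly those
satisfying
\[
R_1+R_2=C_\Sigma,\qquad 0\le R_1\le\rho_1,\qquad 0\le R_2\le\rho_2 .
\]
\end{theorem}

\begin{IEEEproof}
The maximal sum is $C_\Sigma$ by \cite{LSdbl}; see also \eqref{eq:gap} below.
Apply \eqref{eq:pt} with $p\in\mathcal P^*$,
$K_2=K_2^{\operatorname{supp}p_1}$, and null $K_1$ and $Q$. Since $\Cind$ is
closed, it contains the pair of sum $C_\Sigma$ with
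$R_1=\min\{\rho_1,C_\Sigma\}$. Symmetry and time sharing give the direct
part.

For the converse, consider codes whose error probabilities vanish and whose
rates tend to a pair $(R_1,R_2)$ of sum $C_\Sigma$. By symmetry it suffices
to prove that $R_1\le\rho_1$. Let $p^{(i)}$ be the law of $X_i$, which is a
product.

We first show that the inputs are nearly predictable from the messages and
the past outputs. Given $(M,Y^{i-1})$, the channel from $X_i$ to $Y_i$ is
$\bar P$. Hence
\begin{equation}\label{eq:gap}
I(M;Y^n)\le\sum_iI(X_i;Y_i)-\sum_iI(X_i;Y_i|M,Y^{i-1}).
\end{equation}
By Fano's inequality, the first sum is $nC_\Sigma-o(n)$ and the second is
$o(n)$. Because the rows of $\bar P$ are distinct, $I(X;Y)=0$ only if $X$ is
deterministic. By compactness, for every $\epsilon>0$ there is a $c_\epsilon$
such that $H(X)\le\epsilon+c_\epsilon I(X;Y)$ under all joint input laws.
Therefore
\begin{equation}\label{eq:pred}
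\Lambda=\sum_iH(X_i|M,Y^{i-1})=o(n).
\end{equation}

We next show that Transmitter~2 conveys almost nothing about its state beyond
the common part. For $0\le\tau<1/|\mathcal X_1|$ define
\[
\mathcal A_\tau(p)=\{x_1:p_1(x_1)>\tau\},\qquad
f_\tau(p)=I_p\bigl(X_1;Y\big|X_2,K_2^{\mathcal A_\tau(p)}\bigr).
\]
Fix $\tau>0$, and let $K_i$ now denote the value at time $i$ of
$K_2^{\mathcal A}$ with $\mathcal A=\mathcal A_\tau(p^{(i)})$. Set
\begin{gather*}
J=(M_2,X_2^n,K^n),\qquad V_i=(J,S_2^{i-1}),\\
a_i=I(V_i;S_{2,i}|X_{2,i},K_i),\qquad b_i=I(V_i;Y_i|X_i,K_i).
\end{gather*}
Both $J$ and $V_i$ are functions of $(M_2,S_2^n)$, and are thus independent
of $(M_1,S_1^n)$. Since $S_{2,i}$ is independent of $X_{2,i}$,
\begin{equation}\label{eq:J}
H(J|M)=H(S_2^n)-H(S_2^n|J)
=\sum_i\bigl[H(S_{2,i}|X_{2,i})-H(S_{2,i}|V_i)\bigr]
=\sum_i\bigl[H(K_i|X_{2,i})+a_i\bigr].
\end{equation}
Given $(M_2,S_2^{i-1})$, the triple $(M_1,X_{1,i},Y^{i-1})$ is independent of
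$W_i^n$, and hence of $(J,W_i)$. So $Y_i$ is independent of $(M_1,Y^{i-1})$
given $(X_{1,i},V_i)$, and
\begin{equation}\label{eq:YJ}
H(Y^n|M_1,J)\ge\sum_iH(Y_i|X_{1,i},V_i)=\sum_i\bigl[H(Y_i|X_i,K_i)-b_i\bigr].
\end{equation}
On the other hand, the chain rule gives
\[
H(J|M)+H(Y^n|M_1,J)\le H(X^n,K^n,Y^n|M)
\le\Lambda+\sum_i\bigl[H(K_i|X_{2,i})+H(Y_i|X_i,K_i)\bigr].
\]
Comparing with \eqref{eq:J} and \eqref{eq:YJ}, we obtain
\begin{equation}\label{eq:ab}
\sum_i(a_i-b_i)\le\Lambda .
\end{equation}

Consider any $\mathcal A$, any $x_2$, and any component of the corresponding
graph. Let $S_2$ be conditioned to lie in this component, let $X_1$ be
independent of it and uniform on $\mathcal A$, and let $X_2=x_2$. The pair
$(S_2,(X_1,Y))$ then has a connected support. There are finitely many cases,
so $s^*(S_2;(X_1,Y))\le1-\gamma$ for some $\gamma>0$ that depends only on the
channel and the state PMFs.

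Now $X_{1,i}$ is independent of $(V_i,S_{2,i})$, and
$V_i-(X_i,S_{2,i})-Y_i$ is a Markov chain. Hence
\[
a_i-b_i=\sum_{x_1}p_1^{(i)}(x_1)\,\psi_i(x_1),\qquad
\psi_i(x_1)=a_i-I(V_i;Y_i|X_{2,i},K_i,X_{1,i}=x_1)\ge0 .
\]
Applying the bound on $s^*$ for each value of $(X_{2,i},K_i)$ shows that the
uniform average of $\psi_i$ over $\mathcal A_\tau(p^{(i)})$ is at least
$\gamma a_i$. So $a_i-b_i\ge\tau\gamma a_i$. By \eqref{eq:ab} and
\eqref{eq:pred},
\[
\sum_ib_i\le\sum_ia_i\le\Lambda/(\tau\gamma)=o(n).
\]

We can now bound $R_1$. Since $J$ is independent of $M_1$, Fano's inequality
and \eqref{eq:YJ} give
\begin{align}
nR_1&\le I(M_1;Y^n|J)+o(n)\nonumber\\
&\le\sum_i\bigl[H(Y_i|X_{2,i},K_i)-H(Y_i|X_i,K_i)+b_i\bigr]+o(n)
=\sum_if_\tau(p^{(i)})+o(n).\label{eq:R1}
\end{align}
Along a subsequence, the empirical distribution of
$p^{(1)},\dots,p^{(n)}$ converges weakly to a measure $\lambda$ that does not
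depend on $\tau$. It is concentrated on $\mathcal P^*$, because the first sum
in \eqref{eq:gap} is $nC_\Sigma-o(n)$.

Enlarging $\mathcal A$ merges components, so it cannot increase
$I_p(X_1;Y|X_2,K_2^{\mathcal A})=I_p(X_1;Y,K_2^{\mathcal A}|X_2)$. Also,
$\mathcal A_\tau(p')\supseteq\mathcal A_\tau(p)$ for all $p'$ near $p$. The
bounded function $f_\tau$ is therefore upper semicontinuous, and
\eqref{eq:R1} yields $R_1\le\int f_\tau\,d\lambda$. For each $p$ we have
$f_\tau(p)=f_0(p)$ once $\tau$ is small. Letting $\tau\downarrow0$, bounded
convergence gives $R_1\le\int f_0\,d\lambda\le\rho_1$.
\end{IEEEproof}

The theorem shows that it is essential in \cite{LSnote} that the noise bit be
selected by the transmitter that describes it.

\begin{example}
Let $S_1$ be null, and let $S_2=(E_0,E_1)$ consist of IID bits of entropy
$1/2$. Let $X_1=(A,B)$ be two bits, let $X_2$ be one bit, and let
\[
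Y=(A\oplus E_B,\;B,\;X_2).
\]
The sum-rate bound and the informed-receiver bound allow the whole segment
from $(3/2,1)$ to $(2,1/2)$. Of this segment, only $(3/2,1)$ is in $\Cind$.
\end{example}

\begin{IEEEproof}
With the state at the receiver, the individual bounds are $2$ and $1$. The
rows of $\bar P$ are distinct, $C_\Sigma=5/2$, and $\mathcal P^*$ contains
only the uniform PMF. Any two states that agree in one bit are joined, so
$K_2^{\mathcal X_1}$ is constant. Hence $\rho_1=3/2$ and $\rho_2=1$.
\end{IEEEproof}

A related variation, with the selector $X_1\oplus X_2$, is used in
\cite[Ex.~2]{ZS} to separate an inner bound from an outer bound.

\begin{remark}
The hypothesis of Theorem~\ref{thm:face} cannot be dropped. Let $S_1$ be
null and $S_2=(E_0,E_1)$ be uniform on $\mathbb Z_4^2$. Let
$X_1=(A,B,B')\in\mathbb Z_4\times\{0,1\}^2$,
$X_2=(X_2^{(0)},X_2^{(1)})\in\mathbb Z_4^2$, and
$Y=(A+E_B,\,B,\,X_2^{(B')})$. Then $C_\Sigma=3$, and $B$ is uniform under
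every $p\in\mathcal P^*$. So $K_2^{\operatorname{supp}p_1}$ is constant, and
$\rho_1\le2$ because only $(B,B')$ affects the averaged channel from $X_1$.
Yet $(3,0)$ is achievable. With $X_{2,i}=S_{2,i-1}$ and $B'_i=B_{i-1}$, each
output reveals the noise symbol that affected the previous one.
\end{remark}

\section{Summary}

For a state known strictly causally to both encoders, we gave an outer bound
that charges for describing it. For almost every averaged channel with at
least three outputs, sufficiently weak states do not increase the sum
capacity, and on a nonempty open set of channels the SI does not enlarge the
region at all. The threshold $\theta(\bar P)$ is sufficient; we do not claim
that it is the largest possible.

For independent states and distinct output laws, we found all the rate pairs
of maximal sum. They are attained by describing G\'acs--K\"orner common
parts, of which the selected noise bit of \cite{LSnote} is an instance. When
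a recoverable part $K$ splits between the encoders, describing only $K$ is
optimal for all weight ratios between $\eta(K)$ and $1/\eta(K)$, and
Example~\ref{ex:sharp} shows that this range is in general the best possible.

\end{document}
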